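\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Standing assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The price of input convexity in Neural IDA-PBC:\\
exponential size bounds and a global obstruction\\ for a family of plants}
\author{Claude}
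\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the guarantees of Neural IDA-PBC can be limited by the input-convex neural network (ICNN) that represents the desired energy, even when the matching equation has an exact convex solution. For each $n$, we construct a lossless, single-input, polynomial port-Hamiltonian plant with $O(n^2)$ states. A closed-form strongly convex energy solves its matching equation globally, with positive definite damping. We say that an energy certifies a set if the set lies in a compact sub-level set on whose boundary the energy can be made to decrease. We prove three results for explicit operating sets $\cK_r$ that exhaust the state space, and for ICNNs in the plant's coordinates with scalar $C^1$ activations: i) once $\min\{n,r\}$ is large, certifying $\cK_r$ takes at least $\exp(c\min\{n,r\})$ neurons, whatever the depth, weights, activations, interconnection and damping; ii) for $n\ge5$, hence already with $26$ states, no finite ICNN certifies all the sets $\cK_r$; iii) $n^2\exp(Cr)$ neurons suffice for $\cK_r$, with zero mismatch, so the exponent is sharp up to a constant factor for large $r$ between $\log n$ and $n$. If the sign constraints on the weights are lifted, $O(n^3\log^2(2nr))$ neurons give zero mismatch and an energy that is still convex. The lower bounds concern what the energy can certify, not the true domain of attraction.
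\end{abstract}

\noindent\textit{Key words:} Port-Hamiltonian systems; IDA-PBC; Input-convex neural networks; Lyapunov functions; Lower bounds.

\section{Introduction}

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) delivers a feedback law together with an energy function that proves its stability \cite{ortega2002}. The price is a partial differential equation, the \emph{matching equation}. Neural IDA-PBC solves this equation approximately by training neural networks. Sanchez-Escalonilla, Zoboli and Jayawardhana \cite{source} recently gave the method a stability theory. They obtain asymptotic or practical stability when the learned energy is convex and the assigned damping dominates the matching error. To make convexity automatic, they take the energy from an input-convex neural network (ICNN) \cite{amos2017}. They also assume that the matching error can be made arbitrarily small.

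This leaves a basic question open. Suppose that an exact solution exists and has every structural property required in \cite{source}. Can an ICNN of reasonable size then meet the stability conditions? The question is not one of approximating a given function. The designer may pick any energy, any interconnection and any damping, and may tolerate a large mismatch. A lower bound has to defeat all these choices at once.

Earlier work treats neighboring questions. Some stable systems have no convex Lyapunov function \cite{jongeneel2024}, an obstruction that is absent when a convex solution exists. Nonexistence results and complexity bounds are known for polynomial Lyapunov functions \cite{ahmadi2011,zhao2026}, and for several classes of Lyapunov functions of switched systems \cite{ahmadi2016}. The closest results on networks are those of Hertrich and Loho \cite{hertrich2024}, who bound the size of piecewise linear ICNNs by extension complexity, and of Hertrich and Stargalla \cite{hertrich2026}, who separate such ICNNs from unconstrained networks. Both prescribe the function to be computed, and neither covers the smooth activations that Neural IDA-PBC needs. We know of no earlier exponential bound, valid at every depth, for all the ICNN Lyapunov functions of a given system.

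In this paper, we answer the question in the negative. We build a plant whose stability rests on one fact: adding a positive semi-definite matrix to a symmetric matrix cannot lower its smallest eigenvalue. A short convex formula expresses this fact and gives a global IDA-PBC design. We then show that the dynamics force \emph{every} convex certificate to encode it, with an accuracy that grows with the certified region. This brings in the difficulty of describing the semi-definite cone by simple convex constraints \cite{fawzi2019,fawzi2021,song2021}. For operating sets $\cK_r$ and matrices of order $n$, the least number of ICNN neurons is $\exp(\Theta(r))$ when $r$ is large and $\log n\le r\le n$. In this range, the certified value of $r$ grows only like the logarithm of the network size. For $n\ge5$, no finite ICNN gives a global certificate, even of practical stability. In contrast, a convex network without sign constraints certifies $\cK_r$ with a size polynomial in $n$ and $\log r$.

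Section~\ref{sec:prelim} recalls Neural IDA-PBC and fixes the network model. Section~\ref{sec:plant} presents the plant and its exact global design. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the networks behind the upper bounds.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} The space $\Sym^n$ of symmetric $n\times n$ matrices carries the trace inner product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The eigenvalues of $Y\in\Sym^n$ are $\lambda_1(Y)\le\dots\le\lambda_n(Y)$. The matrix $Y_-\succeq0$ is obtained from $Y$ by replacing each eigenvalue $\lambda$ with $\max\{-\lambda,0\}$. We write $L_FV=\nabla V^\top F$. For an energy $H_d:\RR^d\to\RR$, we set $\cH_c=\{x\in\RR^d:H_d(x)\le c\}$. Logarithms are natural.

\subsection{Neural IDA-PBC}

Consider a port-Hamiltonian plant $\dot x=f(x)+g(x)u$ on $\RR^d$, with $f=(J-R)\nabla H$, and a target $x^\star\in\cX\subseteq\RR^d$. A design consists of locally Lipschitz matrices $J_d,R_d$ and a $C^2$ energy $H_d$. The structural conditions of \cite[Proposition 3]{source} are:
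\begin{enumerate}[(i)]
\item $J_d=-J_d^\top$, $R_d=R_d^\top\succ0$ and $\nabla^2H_d\succ0$ on $\cX$;
\item $H_d>0$ on $\cX\setminus\{x^\star\}$;
\item $H_d(x^\star)=0$ and $\nabla H_d(x^\star)=0$.
\end{enumerate}
With $f_d=(J_d-R_d)\nabla H_d$, the control law and the \emph{mismatch} are
\[
u=(g^\top g)^{-1}g^\top(f_d-f),\qquad \mu=g^\perp(f_d-f),
\]
where $g^\perp$ is a full-rank left annihilator of $g$. The closed loop has the form $\dot x=f_d+\xi$. Below, $g$ is the last coordinate vector and $g^\perp=(I\;\;0)$, so $\|\xi\|=\|\mu\|$. The energy decreases exactly where
\begin{equation}\label{eq:damping}
\nabla H_d^\top R_d\nabla H_d>\nabla H_d^\top\xi .
\end{equation}
The hypotheses of \cite[Proposition 3]{source} imply \eqref{eq:damping} on $\cX\setminus\{x^\star\}$. Proposition 4 and Theorem 2 of \cite{source} assume it on the part of $\cX$ where $H_d\ge\varepsilon$.

\subsection{Certified sets}

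A Lyapunov argument based on \eqref{eq:damping} applies to the compact sub-level sets contained in $\cX$. Our lower bounds use only the following consequence.

\begin{definition}\label{def:cert}
A $C^1$ energy $H_d$ \emph{certifies} a set $\cK$ if some compact sub-level set $\cH_c$ contains $\cK$ and, for each $x\in\partial\cH_c$, there is an input $u$ with
\begin{equation}\label{eq:cert}
\nabla H_d(x)^\top\big(f(x)+g(x)u\big)<0 .
\end{equation}
It is \emph{exact on $\cK$} if there are $J_d,R_d$ such that (i)--(iii) and $\mu=0$ hold on a set $\cX$ that contains a compact sub-level set $\cH_c\supseteq\cK$ with $c>0$.
\end{definition}

Whenever one of the three results of \cite{source} just recalled covers a compact sub-level set containing $\cK$, the energy certifies $\cK$. This holds for any value of $\varepsilon$. An energy that is exact on $\cK$ also certifies $\cK$, and it steers all of $\cK$ to $x^\star$. We prove lower bounds for the weak notion and upper bounds for the strong one.

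\subsection{Input-convex networks}

A \emph{network with $N$ neurons} is a function of the form
\begin{equation}\label{eq:net}
H_d=\alpha_0+\sum_{j=1}^NW_{0j}h_j,\qquad h_j=\sigma_j(s_j),\qquad s_j=\alpha_j+\sum_{1\le i<j}W_{ji}h_i,
\end{equation}
where $\alpha_0,\dots,\alpha_N$ are affine functions of $x$. It is an \emph{ICNN} if all the weights $W_{ji}$, including the $W_{0j}$, are non-negative.

\begin{assumption}\label{as:act}
Each activation $\sigma_j:\RR\to\RR$ is convex, non-decreasing and $C^1$.
\end{assumption}

There is no bound on the depth or on the weights. The activations may differ between neurons and may be tailored to the plant. The recentering of the ICNN used in \cite{source} only changes the functions $\alpha_j$. Squares are available in this model, since
\begin{equation}\label{eq:square}
t^2=\sigma(t)+\sigma(-t)-2\sigma(0)\quad\text{for}\quad \sigma(t)=2\int_{-\infty}^t\log(1+e^s)\,ds .
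\end{equation}
Thus a quadratic regularizer, as in \cite{manek2019}, costs $2d$ neurons.

\section{A plant with an exact global design}\label{sec:plant}

Fix $n\ge1$. The state is $x=(q,w)$, where $q=(a,Y,z)\in\RR^n\times\Sym^n\times\RR^n$ and $w\in\RR$. Hence $d=2n+n(n+1)/2+1$. The plant is
\begin{equation}\label{eq:plant}
\begin{pmatrix}\dot q\\ \dot w\end{pmatrix}
=\begin{pmatrix}0&F(q)\\-F(q)^\top&0\end{pmatrix}\nabla H(x)+\begin{pmatrix}0\\1\end{pmatrix}u,
\qquad H(x)=\tfrac12\|x\|^2,
\end{equation}
with
\begin{equation}\label{eq:F}
F(a,Y,z)=\Big(\,(\|z\|^4-\|a\|^2-1)\,a,\quad aa^\top-Y,\quad -Yz-(\|z\|^2+1)\,z\,\Big).
\end{equation}
The target is $x^\star=(0,1)$. For $r\ge1$, the operating set is
\[
\cK_r=\big\{x:\ \|a\|^2\le r,\ \|Y\|\le r,\ \|z\|^2\le r,\ (w-1)^2\le r\big\}.
\]

The field $F$ contains a loop. An eigenvalue $-\nu$ of $Y$, with $\nu$ large, drives $\|z\|^2$ to order $\nu$. This drives $\|a\|^2$ to order $\nu^2$, which adds a matrix of size $\nu^2$ to $Y$. Measured in norms, the loop gain is unbounded. The loop is harmless because the added matrix is positive semi-definite.

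Throughout, we write $A=\|a\|^2$, $Z=\|z\|^2$ and $\nu(Y)=\max\{-\lambda_1(Y),0\}$. From \eqref{eq:F},
\begin{equation}\label{eq:basic}
\begin{gathered}
L_FA=2(Z^2-A-1)A,\qquad L_FZ\le2(\nu(Y)-Z-1)Z,\\
L_F\|Y\|^2\le2\|Y\|(A-\|Y\|)\le A^2-\|Y\|^2 .
\end{gathered}
\end{equation}

We first show that convex Lyapunov functions of $F$ give exact designs. Writing a system with a strict Lyapunov function in gradient form is a classical device \cite{mclachlan1999,ortega2002,barta2012}. We include the argument because regularity and strict damping are needed at $x^\star$ too.

\begin{proposition}\label{prop:exact}
Let $V$ be a $C^2$ function of $q$ with $V(0)=0$ and $\nabla^2V\succeq2I$. Assume that $\nabla V(q)=P(q)q$ near $0$, with $P$ Lipschitz and $P(0)=2I$. Assume also that $L_FV<0$ on $\cO\setminus\{0\}$ for an open set $\cO\ni0$. Then there are locally Lipschitz $J_d,R_d$ which, together with $H_d=V(q)+(w-1)^2$, satisfy (i)--(iii) and $\mu=0$ on $\cX=\cO\times\RR$.
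\end{proposition}

\begin{proof}
Define
\[
f_d=\big(wF,\ -(w-1)-\tfrac12L_FV\big),\qquad p=\nabla H_d .
\]
Then $g^\perp(f_d-f)=0$, and $p^\top f_d=L_FV-2(w-1)^2<0$ on $\cX\setminus\{x^\star\}$. We need a locally Lipschitz matrix $B$ with $Bp=f_d$ and $B+B^\top\prec0$. Away from $x^\star$, both properties hold for
\[
B_1=\|p\|^{-2}\big(f_dp^\top-pf_d^\top+(p^\top f_d)I\big).
\]
Next, $F(q)=M_0(q)q$ for a polynomial matrix $M_0$ with $M_0(0)=-I$. Hence $f_d=M(x)(x-x^\star)$, with $M$ locally Lipschitz and $M(x^\star)=-I$. The matrix $B_0=M\diag(P,2)^{-1}$ equals $-I/2$ at $x^\star$, so it has both properties on a neighborhood of $x^\star$. Take a smooth $\chi$ with values in $[0,1]$, supported in this neighborhood and equal to $1$ near $x^\star$. Set $B=\chi B_0+(1-\chi)B_1$, $J_d=(B-B^\top)/2$ and $R_d=-(B+B^\top)/2$.
\end{proof}

\begin{theorem}\label{thm:global}
For every $n$, the strongly convex energy
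\begin{equation}\label{eq:Hd}
H_d(x)=\|x-x^\star\|^2+\tfrac13\|z\|^6+\tr Y_-^4
\end{equation}
admits locally Lipschitz $J_d,R_d$ such that (i)--(iii) and $\mu=0$ hold for \eqref{eq:plant} on all of $\RR^d$. The closed loop satisfies $\dot H_d\le-H_d$.
\end{theorem}

\begin{proof}
If $\varphi:\RR\to\RR$ is convex, so is $Y\mapsto\tr\varphi(Y)$ \cite{davis1957}. If $\varphi$ is $C^2$, this function is $C^2$, with gradient $\varphi'(Y)$ \cite{lewis2001}. Thus $\Phi=\tr Y_-^4$ is convex and $C^2$, with $\nabla\Phi=-4Y_-^3$. Moreover,
\[
L_F\Phi=-4a^\top Y_-^3a-4\Phi\le-4\Phi .
\]
Let $Q=\|q\|^2+Z^3/3$ and $\nu=\nu(Y)$. By \eqref{eq:basic} and $2Z^2A-A^2\le Z^4$,
\[
L_FQ\le-2A-\|Y\|^2+Z^4+2(\nu-Z-1)(Z+Z^3).
\]
We have $2\nu Z^3-Z^4\le\frac{27}{16}\nu^4$ and $2\nu Z\le Z+\nu^2Z\le Z+Z^2+\frac14\nu^4$. Therefore $L_FQ\le-Q+2\nu^4$. Since $\nu^4\le\Phi$, the function $V=Q+\Phi$ satisfies $L_FV\le-V$.

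Finally, $\nabla V=P(q)q$, where $P$ is block diagonal with blocks $2I$, $\Delta\mapsto2\Delta+2(Y_-^2\Delta+\Delta Y_-^2)$ and $2(1+Z^2)I$. It is locally Lipschitz because $Y_-$ is the projection of $-Y$ on a convex cone. Proposition~\ref{prop:exact} applies, and its proof gives $\dot H_d=L_FV-2(w-1)^2\le-H_d$.
\end{proof}

The plant thus satisfies the standing assumption of \cite{source} in its strongest form: globally, with zero error and with a convex energy.

\section{Lower bounds for input-convex energies}\label{sec:lower}

We first determine what the dynamics impose on any convex certificate. We then convert this information into a decomposition of one fixed kernel, with one term per neuron, and bound the number of terms.

\subsection{The shape of a convex certificate}

The first step removes the controller from the problem.

\begin{proposition}\label{prop:inv}
Let a convex $C^1$ energy certify $\cK_r$ for \eqref{eq:plant} through the set $\cH_c$. Then the projection $\cC$ of $\cH_c$ on the $q$-space is forward invariant for $\dot q=F(q)$.
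\end{proposition}

\begin{proof}
A convex function with a non-empty compact sub-level set is coercive. Hence $V(q)=\min_wH_d(q,w)$ is finite and convex, and $\cC=\{V\le c\}$. If $w$ is a minimizer at $q$, then $V\le H_d(\cdot,w)$ with equality at $q$. So the only subgradient of $V$ at $q$ is $\nabla_qH_d(q,w)$. It follows that $V$ is differentiable and, being convex, $C^1$.

If $q\in\partial\cC$, then $(q,w)\in\partial\cH_c$ and $\partial_wH_d(q,w)=0$. Condition \eqref{eq:cert} becomes $wL_FV(q)<0$. Thus $L_FV$ has no zero on the connected set $\partial\cC$. At a boundary point of the form $q=(0,Y,0)$ we have $F(q)=-q$, and convexity gives $L_FV(q)\le V(0)-V(q)\le0$. Hence $L_FV<0$ on all of $\partial\cC$.
\end{proof}

Consider the section $\cY=\{Y:(0,Y,0)\in\cC\}$. We next show that it contains a translate of a large family of rank-one matrices, while obeying an approximate semi-definiteness constraint.

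\begin{proposition}\label{prop:shape}
In the setting of Proposition~\ref{prop:inv}, let $r\ge120$, $1\le k\le n-1$ and $0<\delta\le1/n$. There are a $k$-dimensional subspace $E\subset\RR^n$, a matrix $Y_1\in\Sym^n$ and numbers $\gamma,\eta>0$ such that, for all unit vectors $b,v\in E$:
\begin{enumerate}[(a)]
\item $\ell_v(Y):=\gamma+\delta\tr Y+v^\top Yv\ge0$ for all $Y\in\cY$;
\item $Y_1+\eta\,bb^\top\in\cY$;
\item $\ell_v(Y_1)\le1040\,\eta/\big(r\delta(n-k)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma$ be the maximum of $-\lambda_1(Y)-\delta\tr Y$ over the compact set $\cY$. This gives (a). Since $\cY$ contains $-r\,vv^\top$ for every unit $v$, we have $\gamma\ge r$. Let $Y_0$ be a maximizer and put $\nu=-\lambda_1(Y_0)$. From $\gamma=\nu-\delta\tr Y_0$ and $\tr Y_0\ge-n\nu$, we obtain
\begin{equation}\label{eq:nu}
120\le r\le\gamma\le2\nu,\qquad \delta\tr Y_0\le\nu .
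\end{equation}
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $Y_0$, in increasing order of eigenvalues, and let $E$ be the span of $v_2,\dots,v_{k+1}$. The numbers $\lambda_i(Y_0)+\nu$ are non-negative and sum to at most $2\nu/\delta$. Hence every unit $v\in E$ satisfies
\begin{equation}\label{eq:median}
v^\top Y_0v\le\lambda_{k+1}(Y_0)\le\frac{2\nu}{\delta(n-k)} .
\end{equation}

Fix a unit $b\in E$. The two points $\frac12(0,Y_0,0)\pm\frac12(b,0,v_1)$ lie in $\cC$ by convexity. Since $b\perp v_1$, the solutions of $\dot q=F(q)$ starting there are
\[
a=\pm\sqrt A\,b,\qquad Y=\tfrac12e^{-t}Y_0+y\,bb^\top,\qquad z=\pm\sqrt Z\,v_1,
\]
where $A(0)=Z(0)=\frac14$, $y(0)=0$ and
\[
\dot Z=2\big(\tfrac\nu2e^{-t}-1-Z\big)Z,\qquad \dot A=2(Z^2-1-A)A,\qquad \dot y=A-y .
\]
These scalar equations do not depend on $b$. Both solutions stay in $\cC$, and so does their midpoint. At $t=1$, this proves (b) with $Y_1=Y_0/(2e)$ and $\eta=y(1)$.

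To estimate $\eta$, note that a positive function with $\dot X\ge2(K-X)X$, for a constant $K>0$, satisfies
\begin{equation}\label{eq:logistic}
1/X(t)\le1/K+e^{-2K(t-t_0)}/X(t_0)\qquad(t\ge t_0).
\end{equation}
Recall that $\nu\ge60$. On $[0,1]$, we may apply \eqref{eq:logistic} to $Z$ with $K=\nu/6$. This gives $1/Z\le6/\nu+4e^{-\nu/9}\le7/\nu$ on $[\frac13,1]$. Next, $\frac{d}{dt}(1/A)\le2/A+2$ gives $1/A(\frac13)\le5e^{2/3}-1\le9$. On $[\frac13,1]$, we may apply \eqref{eq:logistic} to $A$ with $K=\nu^2/50$. This gives $1/A\le50/\nu^2+9e^{-\nu^2/75}\le51/\nu^2$ on $[\frac23,1]$. Therefore
\[
\eta\ge(1-e^{-1/3})\,\nu^2/51\ge\nu^2/200 .
\]
Finally, \eqref{eq:nu}, \eqref{eq:median}, $2e>5$ and $\delta(n-k)\le1$ give
\[
\ell_v(Y_1)\le2\nu+\frac15\Big(\nu+\frac{2\nu}{\delta(n-k)}\Big)\le\frac{2.6\,\nu}{\delta(n-k)} .
\]
Dividing by $\eta$ and using $\nu\ge r/2$ proves (c).
\end{proof}

No upper bound on $\cH_c$ was assumed. The designer cannot escape by enlarging the set, because a negative eigenvalue of size $\nu$ forces positive directions of size $\nu^2$.

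\subsection{From neurons to kernels}

Call a kernel $T(b,v)$ \emph{elementary} if it is non-negative and equals $\sum_{i=1}^3\phi_i(b)\theta_i(v)$ for real Borel functions $\phi_i,\theta_i$ of any sign. Let $\varrho(k,\epsilon)$ be the least number of elementary kernels that sum to
\[
\epsilon+(b^\top v)^2\qquad\text{for all }b,v\text{ in the closed unit ball of }\RR^k .
\]
The next result follows the principle that a small description of a convex set factorizes its slacks \cite{yannakakis1991,gouveia2013}. Extended formulations were used to bound piecewise linear ICNNs in \cite{hertrich2024}. For differentiable activations, the factorization comes from the chain rule.

\begin{proposition}\label{prop:kernel}
Let an ICNN with $N$ neurons certify $\cK_r$ for \eqref{eq:plant}, with $r\ge120$. Then $N+2\ge\varrho(k,\epsilon)$ whenever
\[
1\le k\le n-1,\qquad 0<\delta\le\frac1n,\qquad \epsilon\ge\delta+\frac{1040}{r\delta(n-k)} .
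\]
\end{proposition}

\begin{proof}
For a $C^1$ function $h$, write $D_h(x,x')=h(x)-h(x')-\nabla h(x')^\top(x-x')$. In \eqref{eq:net}, set $T_j(x,x')=D_{\sigma_j}(s_j(x),s_j(x'))\ge0$. For fixed $x'$, this is a linear combination of $1$, $s_j(x)$ and $h_j(x)$. The chain rule gives
\[
D_{h_j}=T_j+\sigma_j'(s_j(x'))\sum_{i<j}W_{ji}D_{h_i}.
\]
All the coefficients are non-negative. By induction, there are continuous $\omega_j\ge0$ with
\begin{equation}\label{eq:bregman}
D_{H_d}(x,x')=\sum_{j=1}^N\omega_j(x')\,T_j(x,x').
\end{equation}

Take the objects of Proposition~\ref{prop:shape}, and restrict $H_d$ to the subspace $a=z=0$. Its sub-level set $\cH_c'$ in this subspace projects onto $\cY$. By \eqref{eq:cert}, $c$ exceeds the minimum of $H_d$, so the interior point $x^\star$ of $\cH_c$ satisfies $H_d(x^\star)<c$. For a unit $v\in E$, let $x_v'$ minimize $\ell_v$ over $\cH_c'$. As $\nabla\ell_v\ne0$, the Lagrange multiplier rule in the subspace gives
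\[
H_d(x_v')=c,\qquad \nabla\ell_v=-\tau_v\nabla H_d(x_v'),\qquad \tau_v>0 .
\]
For a unit $b\in E$, let $x_b=(0,Y_1+\eta bb^\top,0,w_b)$, where $w_b$ minimizes $H_d$ in the last coordinate. By (b), $x_b\in\cH_c'$. We always take the minimizer of least norm. It is a pointwise limit of continuous, quadratically regularized minimizers, so $x_b$, $x_v'$ and $\tau_v$ are Borel functions. Since $\ell_v$ is affine,
\[
\ell_v(x_b)=\ell_v(x_v')+\tau_v\big(c-H_d(x_b)\big)+\tau_vD_{H_d}(x_b,x_v').
\]
The left-hand side equals $\ell_v(Y_1)+\eta\delta+\eta(b^\top v)^2$. Hence
\[
\eta\big(\epsilon+(b^\top v)^2\big)
=\Big[\eta(\epsilon-\delta)-\ell_v(Y_1)+\ell_v(x_v')+\tau_v\big(c-H_d(x_b)\big)\Big]+\tau_vD_{H_d}(x_b,x_v').
\]
By (a) and (c), the bracket is an elementary kernel. By \eqref{eq:bregman}, the last term is a sum of $N$ elementary kernels. Divide by $\eta$, and extend all $N+1$ kernels from unit vectors to the unit ball of $E$ by homogeneity of degree two in each argument. Adding the elementary kernel $\epsilon(1-\|b\|^2\|v\|^2)$ completes the decomposition.
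\end{proof}

\subsection{Two bounds on the number of kernels}

The kernel $\epsilon+(b^\top v)^2$ is familiar from approximations of the semi-definite cone. For $\epsilon$ of order $1/k$, Fawzi \cite{fawzi2021} showed that it needs $\exp(c\sqrt k)$ non-negative rank-one terms, and Song and Parrilo \cite{song2021} treated small semi-definite blocks. To match our upper bound we need the exponent $k$, so we prove the required estimate here. It serves as a tool, and we claim no priority for it. The reduction to rank-one terms is in the spirit of a remark in \cite{song2021}. The use of entropy follows \cite{braverman2013,braun2013}, and the fact that inner products do not concentrate on large product sets goes back to \cite{chakrabarti2012,vidick2012}.

\begin{proposition}\label{prop:entropy}
For every even $k\ge10$,
\[
\varrho\Big(k+1,\frac1{8k}\Big)^4\ge\frac{2\,(8/7)^{k/2}}{(61k)^3(k+2)^2}.
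\]
\end{proposition}

\begin{proof}
Suppose that $N=\varrho(k+1,1/(8k))$ is finite. Let $X,X'$ range over the ball $\Omega\subset\RR^k$ of radius $\sqrt{k+2}$, and put $t=X^\top X'/\sqrt k$. The vectors
\[
b=\big((6k)^{1/4},X\big)/\sqrt{2k},\qquad v=\big((6k)^{1/4},X'\big)/\sqrt{2k}
\]
lie in the unit ball, and $4k(b^\top v)^2=(\sqrt6+t)^2$. Thus $\frac12+(\sqrt6+t)^2$ is a sum of $N$ elementary kernels on $\Omega\times\Omega$, each bounded by $5k$.

\emph{Reduction to products.} Let $T$ be one of these kernels. Its columns $T(\cdot,X')$ form a bounded set spanning a space of dimension $p\le3$. Choose $p$ columns whose determinant, in absolute value, is at least half the supremum. Collect them in a map $\phi:\Omega\to[0,5k]^p$. By Cramer's rule, $T(X,X')=\phi(X)^\top\theta(X')$, with $\theta$ Borel and $|\theta_i|\le2$.

Put a grid of mesh $1/(12N)$ on $[0,5k]^p$. Let $\pi_\zeta(X)\ge0$ be the multilinear interpolation weight of the node $\zeta$ at $\phi(X)$. Then
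\[
T(X,X')+\frac1{2N}=\sum_\zeta\pi_\zeta(X)\Big(\zeta^\top\theta(X')+\frac1{2N}\Big).
\]
If $\pi_\zeta$ is not identically zero, then $\zeta$ is within one mesh of some $\phi(X)$ in each coordinate. Since $T\ge0$, this gives $\zeta^\top\theta(X')\ge-6/(12N)$ for all $X'$. Summing over the $N$ kernels, we find that
\[
S=1+(\sqrt6+t)^2
\]
is a sum of $L\le N(60kN+1)^3\le(61k)^3N^4$ products of a non-negative function of $X$ and a non-negative function of $X'$.

\emph{Moments and entropy.} Let $\EE_0$ denote expectation for independent uniform $X,X'$. The odd moments of $t$ vanish, $\EE_0t^2=1$, and
\[
\EE_0t^4=\frac{3(k+2)^3}{k(k+4)^2}\le3 .
\]
So $\EE_0S=8$ and $\EE_0S^2\le90$. From now on, give $(X,X')$ the density $S/8$ with respect to the uniform law. Then $\EE t=\sqrt6/4$ and $\EE t^2\le10/8$, so $\Var t\le7/8$. With $s=k/2$, the bound $s!\le(s+1)^{s+1}e^{-s}$ gives $\operatorname{vol}\Omega\ge(2\pi e)^s/(s+1)$. By Jensen's inequality, the differential entropy of $(X,X')$ satisfies
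\begin{equation}\label{eq:entropy}
\mathsf h\ge2\log\operatorname{vol}\Omega-\log\frac{\EE_0S^2}{64}\ge k\log(2\pi e)-\log\frac{(k+2)^2}2 .
\end{equation}

\emph{Conclusion.} The decomposition of $S$ provides a random index $j$, with at most $L$ values, given which $X$ and $X'$ are independent. Let $\Sigma_j,\Sigma_j'$ be their conditional covariances and $\mathsf h_j$ their conditional joint entropy. We use two standard facts \cite{cover2006}. First, $\EE\mathsf h_j\ge\mathsf h-\log L$. Second, a law on $\RR^k$ with covariance $\Sigma$ has entropy at most $\frac12\log\det(2\pi e\Sigma)$. By independence and the arithmetic-geometric mean inequality,
\[
\Var(t\mid j)\ge\tfrac1k\tr(\Sigma_j\Sigma_j')\ge(\det\Sigma_j\det\Sigma_j')^{1/k}\ge(2\pi e)^{-2}\exp(2\mathsf h_j/k).
\]
Averaging over $j$, and using Jensen's inequality and \eqref{eq:entropy}, yields $7/8\ge\big(L(k+2)^2/2\big)^{-2/k}$. The claim follows from $L\le(61k)^3N^4$.
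\end{proof}

The second bound concerns a fixed dimension. Its proof adapts the combinatorial obstructions to exact lifts found by Fawzi \cite{fawzi2019}, Averkov \cite{averkov2019} and Saunderson \cite{saunderson2020}.

\begin{proposition}\label{prop:ramsey}
$\varrho(4,\epsilon)\to\infty$ as $\epsilon\to0^+$.
\end{proposition}

\begin{proof}
Suppose that $\varrho(4,\epsilon)\le N$ along a sequence $\epsilon\to0$. By Ramsey's theorem, there is $m$ such that every coloring of the triples in $\{1,\dots,m\}$ with $4^N$ colors admits four points whose triples all have the same color. Let $b_i$ be the unit vector along $(1,i,i^2,i^3)$. For a triple $I$, let $v_I$ be a unit vector orthogonal to the $b_i$ with $i\in I$. Any four of the $b_i$ are independent, so $b_i^\top v_I=0$ only if $i\in I$.

Restrict the decompositions to these finitely many vectors and pass to a convergent subsequence. We obtain entrywise non-negative matrices $T_1,\dots,T_N$ of rank at most three, with
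\[
\sum_jT_j(i,I)=(b_i^\top v_I)^2 .
\]
Color each triple by the list of the ranks of the corresponding three rows in $T_1,\dots,T_N$. Let $I\cup\{i\}$ be four points whose triples have the same color. In each $T_j$, the span of these four rows is generated by some three of them, and hence by any three. The rows indexed by $I$ vanish in column $I$, by non-negativity. So row $i$ vanishes there too, for every $j$. This gives $b_i^\top v_I=0$, a contradiction.
\end{proof}

\subsection{The main lower bound}

\begin{theorem}\label{thm:lower}
Under Standing assumption~\ref{as:act}, let $N(n,r)$ be the least number of neurons of an ICNN that certifies $\cK_r$ for the plant \eqref{eq:plant}.
\begin{enumerate}[(a)]
\item There are absolute constants $c_0,r_0>0$ such that
\[
N(n,r)\ge\exp\big(c_0\min\{n,r\}\big)\qquad\text{whenever }\min\{n,r\}\ge r_0 .
\]
\item For each fixed $n\ge5$, $N(n,r)\to\infty$ as $r\to\infty$. In particular, for such $n$ no ICNN with compact sub-level sets satisfies \eqref{eq:damping} everywhere outside a compact set, for any $J_d$ and $R_d$.
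\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $s=\min\{n,r\}$, assumed large, and let $k$ be the largest even integer not above $s/16800$. Then $k+1\le n/2$. With $\delta=1/n$,
\[
\delta+\frac{1040}{r\delta(n-k-1)}\le\frac1n+\frac{2080}r\le\frac1{8k}.
\]
Proposition~\ref{prop:kernel} gives $N(n,r)+2\ge\varrho(k+1,1/(8k))$. By Proposition~\ref{prop:entropy}, this grows exponentially in $k$.

(b) For $r\ge\max\{120,n^2\}$, apply Proposition~\ref{prop:kernel} with $k=4$ and $\delta=r^{-1/2}$. It gives $N(n,r)+2\ge\varrho(4,1041\,r^{-1/2})$, which diverges by Proposition~\ref{prop:ramsey}. An ICNN as in the last sentence of (b) would certify every $\cK_r$.
\end{proof}

The theorem translates into a lower bound on the mismatch, which no amount of training removes.

\begin{corollary}\label{cor:mismatch}
Let $(J_d,R_d,H_d)$ satisfy (i)--(iii) on $\RR^d$ for the plant \eqref{eq:plant}, where $H_d$ is an ICNN with fewer than $N(n,r)$ neurons. For every $c\ge\max_{\cK_r}H_d$, there is $x\in\partial\cH_c$ with
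\[
\|\mu(x)\|\ge\lambda_1(R_d(x))\,\|\nabla H_d(x)\|>0 .
\]
In particular, if $n\ge5$, every ICNN design on $\RR^d$ that satisfies (i)--(iii) with $R_d$ and $\nabla^2H_d$ uniformly positive definite has $\sup_x\|\mu(x)\|=\infty$.
\end{corollary}

\begin{proof}
The convex function $H_d$ has a unique minimizer, so $\cH_c$ is compact and $\nabla H_d\ne0$ on its boundary. Since $H_d$ does not certify $\cK_r$, inequality \eqref{eq:damping} fails at some $x\in\partial\cH_c$. The first claim follows from the Cauchy--Schwarz inequality and $\|\xi\|=\|\mu\|$. By Theorem~\ref{thm:lower}(b), it applies to any ICNN once $r$ is large. Uniform convexity makes $\|\nabla H_d\|$ diverge with $c$, which gives the second claim.
\end{proof}

For $n=5$ the plant has $26$ states. On $\cX=\RR^{26}$, the energy \eqref{eq:Hd} meets the hypotheses of \cite[Proposition 3]{source} with $\mu=0$. No ICNN design satisfying (i)--(iii) meets even the weaker hypothesis of \cite[Proposition 4]{source} there.

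\begin{remark}
The input of \eqref{eq:plant} acts on $q$ only by rescaling time, and the linearization at $x^\star$ is stabilizable but not controllable. The latter feature plays no role. Definition~\ref{def:cert} involves the plant only on $\partial\cH_c$, so Theorem~\ref{thm:lower} is unchanged if $f$ and $g$ are modified arbitrarily in the interior of $\cK_1$.
\end{remark}

\section{The network designs}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:lower}(a) has the right order for $\log n\le r\le n$, and that the exponential size is caused by the sign constraints. We use two smooth activations. One is $\sigma$ from \eqref{eq:square}. The other is a convex ramp $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,\infty)$ and $\psi'=1$ on $[1,\infty)$. Note that $t-1\le\psi(t)\le\max\{t,0\}$.

\subsection{From separators to energies}

For $L\ge1$, call a smooth convex function $\Gamma:\Sym^n\to\RR$ an \emph{$L$-separator} if:
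\begin{enumerate}[(s1)]
\item $\Gamma(Y)<0$ whenever $\|Y\|\le1/16$;
\item $\Gamma(aa^\top)\le0$ whenever $\|a\|^2\le L$;
\item $\Gamma(Y)>0$ whenever $\|Y\|\le L$ and $\nu(Y)\ge1/2$.
\end{enumerate}
Section~\ref{sec:lower} showed that a certificate must approximately recognize semi-definite matrices. The next result shows that such a test is also sufficient.

\begin{proposition}\label{prop:glue}
Let $r\ge1$, and let a network with $N_\Gamma$ neurons compute a $1024r$-separator. Then some network with $O(N_\Gamma\log(2r)+n^2)$ neurons computes a strongly convex energy that is exact on $\cK_r$. If the first network is an ICNN, so is the second.
\end{proposition}

\begin{proof}
For $s>0$, define the convex function
\[
U_s=\psi(Z-s)+\psi(A-4s^2)+\psi(\|Y\|^2-256s^4)+\psi\big(\Gamma(Y/s)\big)
\]
and the compact convex set $\cB_s=\{q:U_s(q)=0\}$. Since $\Gamma(0)<0$, the origin is interior to $\cB_s$, and $\cB_s$ lies in the interior of $\cB_{2s}$. For $s\le64r$, property (s3) gives $\nu(Y)<s/2$ on $\cB_s$.

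Let $s\le32r$. On $\cB_{2s}$ we have $\nu(Y)<s$, $Z^2\le4s^2$ and $A\le16s^2$. By \eqref{eq:basic}, each of the first three arguments of $\psi$ strictly decreases along $F$ at the points of $\cB_{2s}$ where it is positive. The same holds for the fourth, since convexity and (s2) give
\[
L_F\big[\Gamma(Y/s)\big]\le\Gamma(aa^\top/s)-\Gamma(Y/s)\le-\Gamma(Y/s).
\]
Hence $L_FU_s<0$ on $\cB_{2s}\setminus\cB_s$, while $L_FU_s=0$ on $\cB_s$.

Let $s_j=2^{j-1}$, and let $m$ be the first index with $s_m\ge16r$. Then $s_m<32r$, and by (s1) the projection of $\cK_r$ lies in $\cB_{s_m}$. We set
\[
V_0=\|q\|^2,\qquad V_{j+1}=V_j+\kappa_jU_{s_j}\quad(0\le j\le m),
\]
and choose $\kappa_j>0$ so that $L_FV_j<0$ on $\cB_{s_j}\setminus\{0\}$ for all $j\le m+1$. For $j=0$, this follows from \eqref{eq:basic}, because $Z\le\frac12$ and $\nu(Y)<\frac14$ on $\cB_{1/2}$. Suppose that it holds for $j$. The non-zero points of $\cB_{s_{j+1}}$ where $L_FV_j\ge0$ form a compact set disjoint from $\cB_{s_j}$. On this set $L_FU_{s_j}<0$, so every large $\kappa_j$ works.

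Put $V=V_{m+1}$ and $c=r+\max_{\cB_{s_m}}V_m$. Increase $\kappa_m$ until $V>c$ on $\partial\cB_{s_{m+1}}$. By convexity, $\{V\le c\}$ lies in the interior $\cO$ of $\cB_{s_{m+1}}$. Thus $H_d=V+(w-1)^2$ satisfies $\cK_r\subseteq\cH_c\subset\cO\times\RR$. Since $V=\|q\|^2$ near $0$, Proposition~\ref{prop:exact} applies. By \eqref{eq:square}, $H_d$ uses $2d+(m+1)(N_\Gamma+4)$ neurons. All weights between neurons are non-negative, except possibly those inherited from $\Gamma$.
\end{proof}

\subsection{Two separators}

\noindent\textbf{An input-convex separator--}
Let $T=16L$ and $\theta=e^{-T/8}/48$, with $L\ge1024$. For a standard Gaussian vector $\zeta\in\RR^n$ and $X\in\Sym^n$, set
\[
\Lambda_\zeta(X)=\tr X-\zeta^\top X\zeta,\qquad \Psi(X)=\EE\,\psi\big(\Lambda_\zeta(X)-T\big).
\]
In an eigenbasis of $X$, we have $\Lambda_\zeta(X)=\sum_i\lambda_i(1-\zeta_i^2)$. If $\|X\|\le1$, then
\[
\EE e^{\Lambda_\zeta(X)/4}=\prod_ie^{\lambda_i/4}(1+\lambda_i/2)^{-1/2}\le e^{1/8},
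\]
because $t-\log(1+t)\le t^2$ for $|t|\le\frac12$. As $\psi(t)\le4e^{t/4-1}$, we get $\Psi(X)\le2e^{-T/4}\le\theta$.

Now let $\lambda_1(X)\le-8$. Apply Jensen's inequality conditionally on $\zeta_1$, and use $\psi(2)\ge1$. With $t=\sqrt{(T+10)/8}$, this gives
\[
\Psi(X)\ge\Pr(|\zeta_1|\ge t)\ge\sqrt{2/\pi}\;e^{-(t+1)^2/2}\ge\sqrt{2/\pi}\;e^{-t^2-1}\ge4\theta .
\]

Let $\hat\Psi$ be the average of $\psi(\Lambda_\zeta(\cdot)-T)$ over $M$ independent samples of $\zeta$. The map $\psi(\cdot-T)$ is $1$-Lipschitz and vanishes at $0$. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{ledoux1991} each cost a factor of two and reduce the deviation to a linear one. With independent random signs $\epsilon_i$, they give
\[
\EE\sup_{\|X\|\le T}|\hat\Psi(X)-\Psi(X)|
\le\frac{4T}M\,\EE\Big\|\sum_{i=1}^M\epsilon_i\big(I-\zeta^{(i)}\zeta^{(i)\top}\big)\Big\|
\le4T\sqrt{\frac{n(n+1)}M}.
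\]
For $M=\lceil16T^2n(n+1)/\theta^2\rceil$, some sample therefore has deviation at most $\theta$. Fix it and set
\begin{equation}\label{eq:sep1}
\Gamma(Y)=\hat\Psi(16Y)-\tfrac52\theta .
\end{equation}
The estimates above give (s1) and (s3). Property (s2) holds because $\Lambda_\zeta(16aa^\top)\le T$ for $\|a\|^2\le L$. This is an ICNN with one hidden layer of $M$ neurons.

\medskip
\noindent\textbf{A separator without sign constraints--}
Let $p$ be the least power of two with $p\ge6nL$, and set
\begin{equation}\label{eq:sep2}
\Gamma(Y)=\tr\big[(I-Y/L)^p\big]-2n\Big(1+\frac1{16L}\Big)^p .
\end{equation}
Since $p$ is even, $\Gamma$ is convex. Properties (s1) and (s2) follow by bounding each eigenvalue. If $\nu(Y)\ge\frac12$, the trace is at least
\[
\Big(1+\frac1{2L}\Big)^p\ge\Big(1+\frac1{3L}\Big)^p\Big(1+\frac1{16L}\Big)^p>2n\Big(1+\frac1{16L}\Big)^p,
\]
which is (s3). By \eqref{eq:square} and $4st=(s+t)^2-(s-t)^2$, a product costs four neurons once negative weights are allowed. Repeated matrix squaring thus computes \eqref{eq:sep2} with $O(n^3\log p)$ neurons.

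\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge1$ and $r\ge1$, the plant \eqref{eq:plant} has strongly convex energies that are exact on $\cK_r$ and are computed, respectively, by
\begin{enumerate}[(a)]
\item an ICNN with two hidden layers and at most $n^2e^{Cr}$ neurons;
\item a network without sign constraints with at most $Cn^3\log^2(2nr)$ neurons.
\end{enumerate}
Consequently, $c_0r\le\log N(n,r)\le(C+2)r$ whenever $\max\{r_0,\log n\}\le r\le n$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:glue} to \eqref{eq:sep1} and to \eqref{eq:sep2}, with $L=1024r$. The last claim follows from (a) and Theorem~\ref{thm:lower}(a).
\end{proof}

The lower bound allows any mismatch, depth and activations, while the upper bound uses zero mismatch and two layers. In the range of the theorem, all this extra freedom improves $\log N$ by at most a constant factor. At $r=n$, lifting the sign constraints reduces the size from $\exp(\Theta(n))$ to $O(n^3\log^2n)$, and (i)--(iii) still hold.

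\begin{remark}
Only the energy network is counted. The matrices $J_d,R_d$ in Theorem~\ref{thm:upper} are those of Proposition~\ref{prop:exact}. They can be replaced by skew-symmetric and symmetric networks $\tilde J_d,\tilde R_d$ that approximate them uniformly on $\cH_c$. Then $\|\mu\|\le(\|\tilde J_d-J_d\|+\|\tilde R_d-R_d\|)\,\|\nabla H_d\|$, so \cite[Proposition 3]{source} applies once the approximation is fine enough.
\end{remark}

\section{Conclusions}

We examined how far the guarantees of Neural IDA-PBC extend when convexity is enforced through an ICNN. For an explicit family of plants with exact global convex designs, certifying $\cK_r$ takes $\exp(\Theta(r))$ neurons for large $r$ between $\log n$ and $n$. For $n\ge5$, no finite ICNN gives a global certificate. Solvability of the matching equation under the structural conditions of \cite{source} therefore does not ensure that the architecture proposed there can meet the stability conditions.

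The plants were built for this purpose, and the constants are far from optimal, so the bounds say nothing about the small benchmarks of \cite{source}. A small network may also stabilize a larger set than its energy certifies. Finally, the lower bounds do not cover learned nonlinear changes of coordinates or matrix-valued activations. Indeed, the single spectral term in \eqref{eq:Hd} removes the obstruction and keeps convexity by design. The growth rate of $N(n,r)$ for fixed $n$, and the existence of a similar example among mechanical systems, remain open.

\end{document}
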